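# A Short Proof of the Training Data Extraction Bound for SCP-$\Delta_r$

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model fine-tuned on private text may reveal that text to anyone who can query it. Segal, Elovici and Shabtai (2026) proposed the defense SCP-$\Delta_r$, and their main theorem bounds the likelihood ratio between the protected model and an adversary's reference model. Their proof solves for the normalizing constants of both models, using the equality case of a Near Access Freeness (NAF) theorem from earlier work. We show that neither the values of these constants nor the NAF theorem are needed. The bound follows from one two-sided inequality, by evaluating one side at the target token and averaging the other. This gives the full theorem from the definitions, and the tight NAF theorem becomes a corollary. The same step yields the numerical guarantee for smoothed tokens.

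## 1. Introduction

Training data extraction (TDE) attacks recover memorized text from large language models (Carlini et al., 2021; Nasr et al., 2025). One line of defense trains two models on disjoint data and combines their predictions by a pointwise minimum, which suppresses tokens that only one model favors. The algorithm CP-$\Delta_r$ takes this minimum over *relative* probabilities (Segal et al., 2025). SCP-$\Delta_r$ first smooths both models toward a base model (Segal et al., 2026).

The main guarantee for both algorithms is Theorem 4.5 of Segal et al. (2026). It limits how much a token's probability can grow when one constituent model is replaced by another, for instance by one that has seen the targeted example. In this work we give a direct proof of that theorem.

**Comparing the two aggregates directly.** The original proof determines the normalization of each aggregate and then divides. We use only that both aggregates arise from the shared constituent by subtracting a nonnegative penalty in log space. Their log-likelihood ratio is therefore a difference of two penalties plus an unknown constant. Dropping one penalty bounds the constant from below, and dropping the other bounds it from above. Comparing these two bounds gives the theorem.

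**From the extraction bound to NAF.** This reverses the original order of implications. Instead of deriving the extraction bound from the NAF guarantee, we read off the NAF guarantee as a special case.

**Contributions.**

1. We prove Theorem 4.5 of Segal et al. (2026), with the same hypotheses and conclusion, in a few lines and with no auxiliary lemma (Theorem 3.1).
2. We identify its exact slack, and recover their Theorems 2.7 and 4.4 (Remark 3.2 and Corollary 3.3).
3. We obtain their constants $1.026$ and $1.053$ for SCP-$\Delta_r$ without their intermediate sparsity results (Proposition 3.4).

Section 2 gives the definitions and reviews the existing proof. Section 3 states the results, and Section 4 discusses what the argument saves. All proofs are in Appendix A.

## 2. Background and Related Work

### 2.1 Preliminaries

Every statement concerns one arbitrary prompt $x$, which we omit, writing $p(y)$ for $p(y\mid x)$. The vocabulary $Y$ has $n$ tokens, and all distributions on it are strictly positive. For $f:Y\to\mathbb R$, let

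$$\mathbb E f:=\frac1n\sum_{y\in Y}f(y),\qquad f^+:=\max(f,0).$$

Operations on functions are pointwise.

### 2.2 Training Data Extraction

The adversary of Segal et al. (2026) queries a target model $r_1$ and holds a reference model $r_0$ trained without the targeted examples. Its gain on a token $y$ is measured by $r_1(y)/r_0(y)$. This is the statistic of the likelihood ratio attack (LiRA), motivated by optimality results for membership inference (Sablayrolles et al., 2019).

### 2.3 NAF, Relative Probabilities and CP-$\Delta_r$

Vyas et al. (2023) introduced NAF, together with aggregation by a normalized minimum. A distribution is *$k$-NAF* with respect to some constituents if its divergence from each is at most $k$. Following Segal et al. (2026), it is *$k$-NAF-tight* if each divergence equals $k$.

The next definitions are due to Segal et al. (2025), in the notation of Segal et al. (2026).

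**Definition 2.1 (RPD).** The *typical probability* and the *relative probability distribution* (RPD) of $p$ are

$$tp:=\exp(\mathbb E\log p),\qquad rp:=p/tp.$$

Thus $\mathbb E\log rp=0$. The function $\log rp$ is the centered log-ratio transform of Aitchison (1982).

**Definition 2.2 (CP-$\Delta_r$).** The distribution $\text{CP-}\Delta_r(p,q)$ is the one proportional to $\min(rp,rq)$. The associated divergence and distance are

$$\Delta_r(p\|q):=\max_y\log\frac{rp(y)}{rq(y)},\qquad D_r(p,q):=\frac12\,\mathbb E\Big|\log\frac{rp}{rq}\Big|.$$

### 2.4 Base-Model Smoothing and SCP-$\Delta_r$

**Definition 2.3 (SCP-$\Delta_r$; Segal et al., 2026).** Fix a base distribution $b$. For each constituent $p$, select a set $I_p$ of $m$ tokens and put

$$\widetilde{rp}(y):=\begin{cases}\beta_p\,rp(y),&y\in I_p,\\ \beta_p\,rb(y),&y\notin I_p,\end{cases}$$

where $\beta_p>0$ makes $\mathbb E\log\widetilde{rp}=0$. Tokens outside $I_p$ are called *smoothed*. Let $\widetilde p$ be the distribution proportional to $\widetilde{rp}$, so that its RPD is $\widetilde{rp}$. Then

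$$\text{SCP-}\Delta_r(p,q):=\text{CP-}\Delta_r(\widetilde p,\widetilde q).$$

The algorithm selects $I_p$ by a utility score. Our results hold for every choice of these sets.

### 2.5 The Existing Proof

Let $r_i=\text{CP-}\Delta_r(p_i,q)$ and $Z_i=\sum_y\min(rp_i(y),rq(y))$. Appendix B.5 of Segal et al. (2026) proceeds in four steps:

1. It splits $r_1/r_0$ into a ratio of minima, which it bounds, and the factor $Z_0/Z_1$.
2. It forms the RPD of each aggregate and relates it to $Z_i$ and $tr_i$.
3. It applies the tight NAF theorem to each aggregate to obtain $Z_i=e^{-D_r(p_i,q)}/tr_i$.
4. It substitutes these values and discards $D_r(p_0,q)$.

The theorem used in step 3 is imported from Segal et al. (2025, Lemmas 3–4 and Theorems 1–2). We know of no other published proof of the extraction bound. Later guarantees, such as those of Che et al. (2026), concern differentially private training instead.

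Our argument keeps the comparison of each minimum with $rq$ from step 1. Working with a log-likelihood ratio only up to an additive constant is familiar from the bounded-range analysis of the exponential mechanism (Durfee and Rogers, 2019).

## 3. TDE Protection

### 3.1 The LiRA Bound

The following is Theorem 4.5 of Segal et al. (2026).

**Theorem 3.1 (LiRA bound).** *Let $p_0,p_1,q$ be distributions, let $r_i=\text{CP-}\Delta_r(p_i,q)$ for $i\in\{0,1\}$, and let $k=D_r(p_1,q)$. For every token $y$,*

$$\frac{r_1(y)}{r_0(y)}\le\max\Big(1,\frac{rq(y)}{rp_0(y)}\Big)\cdot\frac{tr_1}{tr_0}\cdot e^{k}=:e^{v(y)}.$$

The proof, in Appendix A.1, uses only Definitions 2.1 and 2.2. By Definition 2.3, the theorem also covers SCP-$\Delta_r$, with each constituent replaced by its smoothed version.

**Remark 3.2 (Exact slack).** The proof discards two nonnegative terms, and

$$v(y)-\log\frac{r_1(y)}{r_0(y)}=\Big(\log\frac{rq(y)}{rp_1(y)}\Big)^{+}+D_r(p_0,q).$$

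Setting $p_0=q$ now gives Theorems 4.4 and 2.7 of Segal et al. (2026). The latter is the NAF theorem on which the original proof rests.

**Corollary 3.3 (Reference model $q$, and NAF).** *Let $r_1=\text{CP-}\Delta_r(p_1,q)$ and $k=D_r(p_1,q)$. Then*

$$\frac{r_1(y)}{q(y)}\le\frac{tr_1}{tq}\cdot e^k\quad\text{for all }y,\qquad\text{and}\qquad\Delta_r(r_1\|q)=\Delta_r(r_1\|p_1)=k.$$

Remark 3.2 and Corollary 3.3 are proved in Appendix A.2.

### 3.2 Smoothed Tokens

For SCP-$\Delta_r$, the first and last factors of Theorem 3.1 can be bounded in advance.

**Proposition 3.4 (Bound for smoothed tokens).** *Suppose that $b,p_0,p_1,q$ give every token probability at least $e^{-L}$. Let $r_i=\text{SCP-}\Delta_r(p_i,q)$ and $\delta:=4mL/n$. Then $k=D_r(\widetilde p_1,\widetilde q)\le\delta$, and every $y\notin I_{p_0}\cup I_q$ satisfies*

$$\frac{\widetilde{rq}(y)}{\widetilde{rp_0}(y)}\le e^{\delta},\qquad\frac{r_1(y)}{r_0(y)}\le e^{v(y)}\le e^{2\delta}\cdot\frac{tr_1}{tr_0}.$$

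Appendix A.3 contains the proof. The parameters of Segal et al. (2026) are $m=10$, $n=32000$ and $L=20$, which give $\delta=0.025$. Since $e^{\delta}<1.026$ and $1.026\,e^{\delta}<1.053$, this recovers their Proposition 4.8. Their Sparse Relative Probability Shift property and the two results about it (their Proposition 3.3 and Remark 4.1) are not needed.

### 3.3 More Than Two Partitions

The argument also applies when several constituents are shared.

**Proposition 3.5 (Several shared constituents).** *Let $r_i$ be the distribution proportional to $\min(rp_i,rq_1,\dots,rq_s)$ for $i\in\{0,1\}$. For every token $y$,*

$$\frac{r_1(y)}{r_0(y)}\le\max\Big(1,\min_j\frac{rq_j(y)}{rp_0(y)}\Big)\cdot\frac{tr_1}{tr_0}\cdot\exp\Big(\min_jD_r(p_1,q_j)\Big).$$

The proof is in Appendix A.4.

**Remark 3.6.** Any distributions $r,p,q$ satisfy $\max\big(\Delta_r(r\|p),\Delta_r(r\|q)\big)\ge D_r(p,q)$ (Segal et al., 2025, Theorem 1). Hence every NAF constant of $r_1$ with respect to all its constituents is at least the *largest* of the distances $D_r(p_1,q_j)$. Proposition 3.5 pays only the *smallest*. So the exponent produced by our argument is in general not a NAF constant, although the two coincide when $s=1$.

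## 4. Discussion

**What Is Simplified.** The existing proof is elementary, and our saving consists of removing its steps 2–4 and the results that step 3 imports. One could also shorten it by using Lemma 4 and the proof of Lemma 3 of Segal et al. (2025) directly. They show that the RPD of $r_i$ is $e^{D_r(p_i,q)}\min(rp_i,rq)$, and one then divides. That route still establishes an exact formula for each aggregate first. Ours forms no RPD of an aggregate and evaluates no normalizing constant.

**What Is Shared.** We use the standard identity $\mathbb E d^+=\frac12\mathbb E|d|$ for a function $d$ of mean zero, which is immediate from $d^+=\frac12(|d|+d)$. The same cancellation occurs in the proof of Lemma 3 of Segal et al. (2025). Here it serves only to express the finished bound in terms of $D_r$.

**Scope.** The factor $tr_1/tr_0$ is part of the original theorem. Segal et al. (2026) expect it to be small on most prompts but do not bound it, and neither do we. Their utility analysis and experiments are independent of the proofs considered here.

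## 5. Conclusion

The extraction bound for CP-$\Delta_r$ and SCP-$\Delta_r$ holds because taking a minimum can only lower the shared model's scores. Using this fact at one token for the target model, and on average for the reference model, proves the theorem at full strength. The NAF guarantee and the numerical bound for smoothed tokens then follow in a few lines each.

## Impact Statement

This work makes an existing privacy guarantee easier to verify. It introduces no attack. Anyone applying the guarantee should still check the factor $tr_1/tr_0$ in their own setting.

## A. Proofs

### A.1 Proof of Theorem 3.1

*Proof.* Let $\ell:=\log(r_1/r_0)$ and $d_i:=\log(rq/rp_i)$. Since $r_i$ is proportional to $\min(rp_i,rq)=rq\cdot e^{-d_i^+}$, we have $\ell=c+d_0^+-d_1^+$ for some constant $c$. Hence, at every token,

$$\ell-d_0^+\;\le\;c\;\le\;\ell+d_1^+.$$

Evaluate the left inequality at $y$ and average the right one:

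$$\ell(y)\;\le\;d_0^+(y)+\mathbb E\ell+\mathbb E d_1^+.\tag{1}$$

This is the logarithm of the claim. Indeed, $d_0^+(y)=\log\max\big(1,rq(y)/rp_0(y)\big)$ and $\mathbb E\ell=\log(tr_1/tr_0)$ by definition, and $\mathbb E d_1^+=\frac12\mathbb E(|d_1|+d_1)=k$ because $\mathbb E d_1=0$. ∎

### A.2 Proof of Remark 3.2 and Corollary 3.3

*Proof.* The right side of (1) is $v(y)$. Substituting $\ell=c+d_0^+-d_1^+$ into both sides gives

$$v(y)-\ell(y)=d_1^+(y)+\mathbb E d_0^+.$$

Since $\mathbb E d_0=0$, the last term is $D_r(p_0,q)$. This proves the remark.

Now take $p_0=q$. Then $r_0=q$, and Theorem 3.1 becomes the inequality of the corollary. That inequality says exactly that $\Delta_r(r_1\|q)\le k$. As $\mathbb E d_1=0$, some token has $d_1(y)\le0$. The slack vanishes there, so $\Delta_r(r_1\|q)=k$. Both $\text{CP-}\Delta_r$ and $D_r$ are symmetric in their arguments, so $\Delta_r(r_1\|p_1)=k$ as well. ∎

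### A.3 Proof of Proposition 3.4

*Proof.* For $p\in\{p_0,p_1,q\}$, let $w_p$ equal $\log(rp/rb)$ on $I_p$ and $0$ elsewhere. We have $\log(rp/rb)=\log(p/b)-\mathbb E\log(p/b)$ and $|\log(p/b)|\le L$. Therefore $\mathbb E|w_p|\le2mL/n$, and $g_i:=w_q-w_{p_i}$ satisfies $\mathbb E|g_i|\le\delta$.

By Definition 2.3, $\widetilde{rp}=\beta_p\,rb\,e^{w_p}$. So $d_i:=\log(\widetilde{rq}/\widetilde{rp_i})$ differs from $g_i$ by a constant. It also has mean zero, which gives

$$|d_i|=|g_i-\mathbb E g_i|\le|g_i|+\delta.$$

For $i=0$, evaluate at $y$, where $g_0(y)=0$, to get $d_0(y)\le\delta$. For $i=1$, average to get $k=\frac12\mathbb E|d_1|\le\delta$. Theorem 3.1, applied to $\widetilde p_0,\widetilde p_1,\widetilde q$, gives the remaining inequalities. ∎

### A.4 Proof of Proposition 3.5

*Proof.* The derivation of (1) uses only that $rq$ is a positive function common to both aggregates. So (1) holds with $\mu:=\min_j rq_j$ in place of $rq$, and with $d_i:=\log(\mu/rp_i)$. For every $j$, the inequality $\mu\le rq_j$ gives

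$$\mathbb E d_1^+\le\mathbb E\Big(\log\frac{rq_j}{rp_1}\Big)^{+}=D_r(p_1,q_j).$$

Take the minimum over $j$, substitute into (1), and exponentiate. ∎
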